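# A Short Derivation of the Coherence of Pseudofractal Scale-Free Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network coherence measures how far noise pushes the agents of a consensus network from their average. Xu, Wu, Zhang, Zhang, Kan, and Chen gave exact formulas for the first- and second-order coherence of the pseudofractal scale-free webs (PSFWs), using fifteen coupled nonlinear recursions. This paper gives a short, self-contained proof of both formulas for every generation $n$. One Schur complement writes the Laplacian characteristic polynomial as a product, and after taking its logarithm only geometric sums remain. The first-order coherence tends to $25/84$, and the second-order coherence is asymptotic to $\frac{25}{432}(4/3)^n$. This confirms the published sublinear exponent and corrects the prefactor of the law when it is written in terms of the number of vertices.

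*Index Terms:* network coherence, scale-free network, Laplacian spectrum, Schur complement.

## I. Introduction

Agents that run a consensus protocol under persistent noise do not settle on a common value. Their steady-state spread is called the network coherence [2]. For first-order dynamics it is determined by the sum of the reciprocals of the nonzero Laplacian eigenvalues, and for second-order dynamics by the sum of their reciprocal squares. Exactly solvable networks show how these sums depend on topology.

The PSFWs [4] are a standard sparse, scale-free, small-world family. The main theorem of Xu *et al.* [1, Theorem IV.3] gives both of their coherences in closed form. Its proof follows four determinants through the gluing of three copies of the network, which produces fifteen nonlinear recursions for their coefficients. Twelve closed forms are then listed, and three of them are derived in the text.

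In this paper, we prove the same formulas by a shorter route, in three steps.

First, we eliminate the youngest vertices of the network. They are pairwise nonadjacent and have degree two, so the block to be inverted is a multiple of the identity. Repeating this gives a product formula for the characteristic polynomial.

Then, we compute three Taylor coefficients of the functions that occur in the product. Each is obtained by summing geometric progressions.

Finally, we read off both coherences from the logarithm of the product. No result of [1] is used.

## II. Preliminaries

This section fixes the notation and reviews the work on which the proof draws.

### A. Graph and Laplacian Matrix

Let $G$ be a connected simple graph with $N$ vertices and $M$ edges. Write $\mathbf A$ for its adjacency matrix, $\mathbf D$ for its degree matrix, and $\mathbf L=\mathbf D-\mathbf A$ for its Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The unsigned $N\times M$ vertex–edge incidence matrix $\mathbf B$ satisfies $\mathbf B\mathbf B^T=\mathbf D+\mathbf A$.

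### B. Noisy Consensus Dynamics

Let $\eta$ be a vector of independent Gaussian white noises of unit intensity. The first-order system is $\dot\xi=-\mathbf L\xi+\eta$, and the second-order system is $\ddot\xi=-\mathbf L\xi-\mathbf L\dot\xi+\eta$. The coherence of each is the steady-state variance of $\xi_i-\frac1N\sum_j\xi_j$, averaged over $i$. As in [1], we start from the standard expressions [2], [3]

$$
H_{\rm FO}=\frac1{2N}\sum_{i=2}^N\frac1{\lambda_i},\qquad
H_{\rm SO}=\frac1{2N}\sum_{i=2}^N\frac1{\lambda_i^2}. \tag{1}
$$

### C. Related Work

The first-order formula for PSFWs is due to Yi, Zhang, and Patterson [5], who deduced it from Yang and Klein's Kirchhoff index of iterated triangulations [6]. The second-order formula is due to [1], and we know of no other proof of it. The separate results of [1] on Sierpiński gaskets are not treated here.

Our tools are classical. Eliminating edge vertices by means of $\mathbf B\mathbf B^T=\mathbf D+\mathbf A$ is the usual way to find the spectra of graphs derived from a regular graph [8]–[10]. For iterated triangulations of an arbitrary connected graph, Xie, Zhang, and Comellas [7] found the spectrum of the *normalized* Laplacian. Their eigenvalue-doubling rule corresponds to the case $r=0$ of Lemma III.1 below.

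Adding parameters until a family of matrices is closed under Schur complements is a standard device for self-similar graphs [11], [12]. Spectral sums have also been extracted from renormalized determinants of other networks [13]. Our contribution is to apply these ideas to the ordinary Laplacian of the PSFWs, in coordinates that make the whole calculation short.

## III. Network Coherence in Pseudofractal Scale-Free Networks

In this section, we define the networks and compute their coherence.

### A. Network Construction and Properties

The *triangulation* $G'$ of a graph $G$ is formed by adding, for each edge, a new vertex adjacent to its two ends. The PSFWs are defined by $G_0=K_3$ and $G_{n+1}=G_n'$. Triangulation sends $(N,M)$ to $(N+M,3M)$, so $G_n$ has $3^{n+1}$ edges and $N_n=\frac32(1+3^n)$ vertices.

### B. Exact Solutions and Scalings for Network Coherence

Let $\mathbf L_n$ be the Laplacian of $G_n$, and let $P_n(\lambda)=\det(\mathbf L_n-\lambda\mathbf I)$. Let $S_n$ and $T_n$ be the sums of $\lambda_i^{-1}$ and $\lambda_i^{-2}$ over its nonzero eigenvalues. For small $\lambda$,

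$$
-\log\frac{P_n(\lambda)}{\lambda P_n'(0)}
=-\sum_{i\ge2}\log\Big(1-\frac\lambda{\lambda_i}\Big)
=S_n\lambda+T_n\frac{\lambda^2}2+O(\lambda^3). \tag{2}
$$

#### 1) Recursive Relation for the Characteristic Polynomial

For a graph $G$, define

$$
F_G(z,r)=\det\Big(\mathbf L-\frac{z-r}2\,\mathbf D-r\mathbf I\Big).
$$

Thus $P_n(\lambda)=F_{G_n}(\lambda,\lambda)$.

**Lemma III.1.** *If $G$ has $N$ vertices and $M$ edges, and $z\ne2,3$, then*

$$
F_{G'}(z,r)=(3-z)^N(2-z)^{M-N}F_G(z',r'),
$$

*where*

$$
r'=\frac{2-z}{3-z}\,r,\qquad z'=2z-r'. \tag{3}
$$

*Proof.* In $G'$ the old degrees are doubled and the new vertices have degree two. Hence, in terms of the matrices of $G$,

$$
F_{G'}(z,r)=\det\begin{pmatrix}(2-z+r)\mathbf D-\mathbf A-r\mathbf I&-\mathbf B\\-\mathbf B^T&(2-z)\mathbf I\end{pmatrix}.
$$

The lower right block has determinant $(2-z)^M$. Since $(2-z)^2-1=(1-z)(3-z)$, its Schur complement is

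$$
(2-z+r)\mathbf D-\mathbf A-r\mathbf I-\frac{\mathbf D+\mathbf A}{2-z}
=\frac{3-z}{2-z}\Big(\mathbf L-(z-r')\mathbf D-r'\mathbf I\Big).
$$

Take determinants and use $z-r'=(z'-r')/2$. ∎

Let $(z_k,r_k)$ be the $k$th iterate of the map (3), starting from $z_0=r_0=\lambda$. The map is analytic near its fixed point $(0,0)$, so $z_k$ and $r_k$ are analytic near $\lambda=0$ and vanish there.

For the triangle, $\mathbf D=2\mathbf I$, so $F_{G_0}(z,r)=-z(3-z)^2$. Applying the lemma $n$ times gives

$$
P_n(\lambda)=-z_n(3-z_n)^2\prod_{k=0}^{n-1}(3-z_k)^{(3^{n-k}+3)/2}\,(2-z_k)^{(3^{n-k}-3)/2}. \tag{4}
$$

#### 2) Analytical Solutions for the Taylor Coefficients

**Lemma III.2.** *For $k\ge0$, put $y=2^k$ and $q=(2/3)^k$. Then $z_k=a_k\lambda+b_k\lambda^2+c_k\lambda^3+O(\lambda^4)$, where*

$$
\begin{aligned}
2a_k&=y+q,\\
84\,b_k&=15y-14qy-7q+6q^2,\\
3780\,c_k&=35qy^2-120qy-126q^2y-90q^2+112q+\tfrac1{23}(1269q^3+3078y).
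\end{aligned}
$$

*Proof.* We have $\frac{2-z}{3-z}=\frac23\big(1-\frac z6-\frac{z^2}{18}+O(z^3)\big)$. The first equation of (3) therefore gives $r_k=q(\lambda+e_k\lambda^2+f_k\lambda^3)+O(\lambda^4)$, with $e_0=f_0=0$ and

$$
e_{k+1}-e_k=-\frac{a_k}6,\qquad
f_{k+1}-f_k=-\frac{a_ke_k+b_k}6-\frac{a_k^2}{18}. \tag{5}
$$

The second equation of (3) gives $z_k=y\lambda-\sum_{j=1}^k2^{k-j}r_j$. So a term $\mu^k$ in a coefficient of $r_k$, with $\mu\neq2$, contributes

$$
\frac\mu{2-\mu}\,(\mu^k-y) \tag{6}
$$

to the same coefficient of $z_k$. We now use (6) and (5) alternately.

*Order one.* By (6), $a_k=y+\frac12(q-y)$.

*Order two.* Summing (5) gives $-12e_k=y-3q+2$. Applying (6) to $qe_k$ gives

$$
-12\,b_k=2(qy-y)-\tfrac67(q^2-y)+(q-y).
$$

*Order three.* With these values, (5) becomes

$$
-1008\,(f_{k+1}-f_k)=7y^2+16y+14qy-28q+47q^2.
$$

Summing gives

$$
-15120\,f_k=35y^2+240y+630qy+1260q-1269q^2-896.
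$$

Applying (6) to $qf_k$ gives

$$
\begin{aligned}
-15120\,c_k={}&-140(qy^2-y)+480(qy-y)+504(q^2y-y)\\
&+360(q^2-y)-\tfrac{5076}{23}(q^3-y)-448(q-y).
\end{aligned}
$$

These are the stated values of $a_k$, $b_k$, and $c_k$. ∎

#### 3) Explicit Expression and Behavior for Network Coherence

Equations (7) and (8) below are the exact formulas of [1, Theorem IV.3], with the powers of $2$ and $3$ abbreviated.

**Theorem III.3.** *For $n\ge0$, put $x=3^n$ and $y=2^n$. The coherences of $G_n$ are*

$$
H_{\rm FO}(n)=\frac{75x^3+24x^2-7x+(25+30x-35x^2)\,y}{252\,x(1+x)^2}, \tag{7}
$$

$$
H_{\rm SO}(n)=\frac{W}{81\cdot90160\;x^2(1+x)^3}, \tag{8}
$$

*where*

$$
\begin{aligned}
W={}&625842x^5+3x^4(516262-241500y+140875y^2)\\
&+322x^3(1135-6450y+1694y^2)\\
&+2x^2(55223-189750y+480487y^2)\\
&+420xy(1539y-575)+360249y^2 .
\end{aligned}
$$

*Moreover, as $n\to\infty$,*

$$
H_{\rm FO}(n)\to\frac{25}{84},\qquad
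H_{\rm SO}(n)\sim\frac{25}{432}\Big(\frac43\Big)^n\sim\frac{25}{432}\Big(\frac{2N_n}3\Big)^{\log_34-1}, \tag{9}
$$

*where $\sim$ means that the ratio tends to $1$.*

*Proof.* The normalized factors of (4) have logarithms

$$
\begin{aligned}
-\log\Big(1-\frac{z_k}m\Big)&=\frac{a_k}m\lambda+\Big(\frac{2b_k}m+\frac{a_k^2}{m^2}\Big)\frac{\lambda^2}2+O(\lambda^3)\qquad(m=2,3),\\
-\log\frac{z_n}{a_n\lambda}&=-\frac{b_n}{a_n}\lambda+\Big(\frac{b_n^2}{a_n^2}-\frac{2c_n}{a_n}\Big)\frac{\lambda^2}2+O(\lambda^3).
\end{aligned}
$$

Adding these with the exponents in (4), and comparing with (2), gives

$$
S_n=-\frac{b_n}{a_n}+\frac23a_n+\sum_{k<n}\frac{5\cdot3^{n-k}-3}{12}\,a_k,\qquad
T_n=U_n-\frac{2c_n}{a_n}+\frac{b_n^2}{a_n^2}, \tag{10}
$$

where

$$
U_n=\frac43b_n+\frac29a_n^2+\sum_{k<n}\Big(\frac{5\cdot3^{n-k}-3}6\,b_k+\frac{13\cdot3^{n-k}-15}{72}\,a_k^2\Big).
$$

It remains to substitute Lemma III.2. Put $q=(2/3)^n$, so that $y=qx$ and $a_n=q(1+x)/2$. The only sums needed are

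$$
\sum_{k<n}3^{n-k}\mu^k=\frac{3(x-\mu^n)}{3-\mu},\qquad
\sum_{k<n}\mu^k=\frac{1-\mu^n}{1-\mu}. \tag{11}
$$

*First-order coherence.* By (10) and (11),

$$
S_n=\frac{75x-35y+37q-21}{84}-\frac{15x-14y+6q-7}{42(1+x)}.
$$

Dividing by $2N_n=3(1+x)$ gives (7).

*Second-order coherence.* Write $2016\,U_n=w_n+\sum_{k<n}(3^{n-k}u_k-v_k)$. The sequences $u_k$, $v_k$, $w_k$ are combinations of five powers $\mu^k$, with the following coefficients.

| $\mu$ | $4$ | $2$ | $4/3$ | $2/3$ | $4/9$ |
|---|---|---|---|---|---|
| $u_k=1680b_k+364a_k^2$ | $91$ | $300$ | $-98$ | $-140$ | $211$ |
| $v_k=1008b_k+420a_k^2$ | $105$ | $180$ | $42$ | $-84$ | $177$ |
| $w_k=2688b_k+448a_k^2$ | $112$ | $480$ | $-224$ | $-224$ | $304$ |

Applying (11) to each column gives

$$
2016\,U_n=350y^2-600y-\frac{868}5qy-296q+\frac{43114}{115}q^2+\frac{59604}{115}x+\frac{1372}5 .
$$

This puts $T_n$ in closed form. To match it with (8), multiply (10) by $K=27\cdot90160$ and set $y=qx$:

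$$
\begin{aligned}
KT_n={}&625842x+331338-(724500x+357420)q\\
&+(422625x^2-209622x+452697)q^2\\
&-\frac{112\big[3078x+2576-(2760x+2070)q+(805x^2-2898x+1269)q^2\big]}{1+x}\\
&+\frac{1380\big[15x-7-(14x-6)q\big]^2}{(1+x)^2}.
\end{aligned}
$$

Collecting powers of $q$ yields

$$
\begin{aligned}
K(1+x)^2T_n={}&625842x^3+1548786x^2+365470x+110446\\
&-(724500x^3+2076900x^2+379500x+241500)\,q\\
&+(422625x^4+545468x^3+960974x^2+646380x+360249)\,q^2 .
\end{aligned}
$$

The right side equals $W/x^2$. Dividing $T_n$ by $3(1+x)$ gives (8).

*Asymptotics.* The dominant terms of the numerators in (7) and (8) are $75x^3$ and $422625x^4y^2$. Since $422625/(81\cdot90160)=25/432$ and $2N_n/3\sim3^n$, we obtain (9). ∎

## IV. Result Analysis

The proof shows where the sublinear scaling comes from. The map (3) has multipliers $2$ and $2/3$ at the origin, so $a_k$ grows like $2^k$, while the exponents in (4) have order $3^{n-k}$. The sum $\sum3^{n-k}a_k$ in $S_n$ thus has order $3^n$, and the sum $\sum3^{n-k}a_k^2$ in $T_n$ has order $4^n$. After division by $2N_n$, the first is bounded and the second grows like $(4/3)^n$.

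Our statement differs from [1] in one constant. There the second-order law is printed as $\frac{25}{432}N_n^{\log_34-1}$. This has the correct order of growth. For an asymptotic equivalence, however, the exact formula common to both papers requires the additional factor $(2/3)^{\log_34-1}\approx0.899$ that appears in (9).

As a check, take $n=1$. Then $z_1=\lambda(4-\lambda)/(3-\lambda)$, and (4) gives $P_1(\lambda)=\lambda(\lambda-4)(\lambda^2-7\lambda+9)^2$. Hence $H_{\rm FO}(1)=65/432$ and $H_{\rm SO}(1)=1073/15552$, in agreement with (7) and (8).

## V. Conclusion

We derived the exact first- and second-order coherence of every PSFW from one block elimination, three Taylor coefficients, and geometric sums. Neither Lemma III.1 nor Lemma III.2 depends on starting from a triangle, so both are available for iterated triangulations of other connected graphs.
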